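# A Square-Root Law for the Order of Time-Invariant Controllers of a First-Order Hyperbolic PIDE with Strong Recycle and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping controllers for a first-order hyperbolic partial integro-differential equation (PIDE) with recycle delay $\tau$ store the whole content of the recycle line, whether their gains are computed or learned. We ask how many states an output-feedback controller needs as $\tau$ grows, with the coefficients and the sensor delay fixed. The answer depends on a number $\gamma$, the smallest $H^\infty$ gain of one pass through the plant that feedback can achieve. If $\gamma<1$, one finite-dimensional controller serves all long delays. If $\gamma>1$ and $\tau$, $M$ are large, the least order of a linear time-invariant stabilizing controller with closed-loop $L^2$ gain at most $M$ is, up to constant factors,
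$$\sqrt\tau+\frac{\tau}{\log M}.$$
Stabilization alone then takes on the order of $\sqrt\tau$ states, and a fixed gain bound takes on the order of $\tau$ states. The case $\gamma=1$ is left open. The growth is caused by time invariance. For every $\gamma$, a linear controller of fixed order with one slowly periodic gain stabilizes the plant for all $\tau\in[\tau_1,\bar\tau]$. Here $\tau_1$ depends only on the coefficients and the sensor delay, and the arbitrary bound $\bar\tau$ enters only through the period.

## 1. Introduction

Qi, Zhang and Krstic [1] showed that the backstepping gains of a hyperbolic PIDE with recycle and sensor delays can be generated by neural operators without loss of stability. This removes the cost of solving the kernel equations. The cost of running the controller remains, since its observer contains a copy of the recycle line.

In this paper we determine how much of that memory is necessary. Our lower bounds cover all linear time-invariant controllers, however they are designed or trained.

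### 1.1. The broader context of finite-dimensional control of delay systems

Stabilizable and detectable retarded systems admit finite-dimensional compensators [2]. Sufficient orders can be obtained from rational approximation [3], and compensators that work for all values of a delay are studied in [4]. Necessary orders are less well understood. Lower bounds exist for special finite-dimensional plants, see e.g. [5]. We know of no earlier result that gives the growth of the least stabilizing order with a state delay.

Dead time limits the attainable weighted sensitivity [6]. Linear time-invariant control also has a bounded input-delay margin for unstable plants [7], whereas periodic control can make that margin arbitrarily large for finite-dimensional plants [8].

Two earlier ideas are close to the mechanism of our periodic design. Pates [9] prevents amplification along a platoon by giving the vehicles different controllers, so that their peaks do not accumulate at one frequency. In Neishtadt's delayed loss of stability [10], a mode under slow analytic variation responds to its accumulated growth rate rather than to the instantaneous one.

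### 1.2. Backstepping and learning for PIDEs with recycle

Backstepping for first-order hyperbolic PIDEs began with [11], and the observer form used below comes from [12]. Recycle and sensor delays were compensated in [13]. The operator-learning framework of [14] was applied to that design in [1], and to spatially varying recycle delays in [15]. Concurrent input and state delays are treated in [16], and an unknown input delay, without recycle delay, in [17].

All these controllers use distributed states, and those for recycle use the value of the recycle delay. A discretization of the recycle line at fixed resolution has a number of states proportional to $\tau$. The number of unstable eigenvalues can also grow in proportion to $\tau$. Both facts suggest that the least order is linear in $\tau$. For strong recycle, this turns out to be true under a fixed gain bound and false for stabilization alone.

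### 1.3. Results, contributions, and organization

Fix the coefficients and the sensor delay. Let $n_*(\tau,M)$ be the least order of a linear time-invariant stabilizing controller with closed-loop gain at most $M$. Let $\gamma$ be the threshold defined in (13).

The main contribution is the following law.

- If $\gamma>1$, then $n_*(\tau,M)$ lies between two constant multiples of $\sqrt\tau+\tau/\log M$, uniformly for large $\tau$ and large $M\le\infty$. If $\gamma<1$, it is bounded for large $M$ (Theorem 5).

There are two further contributions.

- For $\gamma>1$, the lower bound $\sqrt\tau$ extends to local exponential stabilization by autonomous Lipschitz controllers that are differentiable at the equilibrium. These include continuous-time recurrent networks with smooth Lipschitz activations (Corollary 1).
- For every $\gamma$, a periodic controller of fixed order stabilizes the plant for all recycle delays between a fixed $\tau_1$ and an arbitrary $\bar\tau$. Its gain is bounded in terms of $\bar\tau/\tau$ (Theorem 6).

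Section 2 reduces the plant to input-output form and introduces $\gamma$. Section 3 proves the order law, and Section 4 constructs the periodic controller. Section 5 gives two examples.

**Notation:** The Laplace variable is $p$, and $\mathbb C_+=\{\operatorname{Re}p>0\}$. The space $H^\infty$ of bounded analytic functions on $\mathbb C_+$ has norm $\|\cdot\|_\infty$. We write $\mathscr A$ for the Laplace transforms of real functions in $L^1(0,\infty)$, with the $L^1$ norm. We write $\mathscr R$ for the proper real rational functions with all poles in $\operatorname{Re}p<0$. The strictly proper elements of $\mathscr R$ are dense in $\mathscr A$. A transfer function and its convolution operator are denoted by the same letter. We set $\mathcal T=\{(s,q):0\le s\le q\le1\}$. The constants $C$, $C_i$ depend only on the plant data $(f,c,h)$ below, and $C$ may change from line to line.

## 2. Input-Output Form of a PIDE with Output and State Delays

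The plant is that of [1], with an actuator disturbance $\delta_1$:
$$x_t(s,t)=-x_s(s,t)+c(s)x(1,t-\tau)+\int_s^1f(s,q)x(q,t)\,dq,\tag{1}$$
$$x(0,t)=U(t)+\delta_1(t),\qquad y(t)=x(1,t-h).\tag{2}$$
We write $w(t)=x(1,t)$. The state consists of $x(\cdot,t)\in L^2(0,1)$ and the history of $w$ in $L^2(t-\tau,t)$.

**Assumption 1.** The data $f\in C^1(\mathcal T)$, $c\in C^1[0,1]$ and $h\ge0$ are real and fixed. The recycle delay satisfies $\tau\ge d:=1+h$.

This assumption holds throughout. A controller of order $n$, with sensor noise $\delta_2$, is
$$\dot\xi=A_c\xi+B_c(y+\delta_2),\qquad U=C_c\xi+D_c(y+\delta_2),\qquad \xi(t)\in\mathbb R^n.\tag{3}$$
The real matrices in (3) are constant in Section 3 and periodic in Section 4.

**Definition 1.** The controller is *stabilizing* if the closed loop with $\delta_1=\delta_2=0$ is exponentially stable, uniformly in the initial time. Its *gain* is the $L^2$-induced norm of $(\delta_1,\delta_2)\mapsto(U,y)$ at zero initial state. We denote by $n_*(\tau,M)$ the least order of a time-invariant stabilizing controller with gain at most $M$. The value $M=\infty$ imposes no constraint on the gain.

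By the small-gain theorem, $1/M$ is a margin against unmodeled actuator and sensor dynamics.

### 2.1. Backstepping reduction and stability tests

**Lemma 1.** There are $a,b\in C^1[0,1]$ and a boundedly invertible Volterra transformation $x\mapsto\zeta$, which preserves both boundary values, such that (1) becomes
$$\zeta_t=-\zeta_s+a(1-s)w(t)+b(1-s)w(t-\tau).\tag{4}$$
The function $a$ depends only on $f$. The function $b$ depends only on $(f,c)$ and is linear in $c$.

The calculation is given in the Appendix. For a solution starting at $t_0$ and for $t\ge t_0+s$, integration along characteristics gives
$$\zeta(s,t)=x(0,t-s)+\int_0^s\big[a(1-s+r)w(t-r)+b(1-s+r)w(t-\tau-r)\big]dr.\tag{5}$$
On $[t_0,t_0+1]$, the function $w$ solves a Volterra equation whose data come from the initial state alone. The closed loop is therefore well posed by the method of steps. Define
$$\Delta(p)=1-\int_0^1a(r)e^{-pr}dr,\qquad \Gamma(p)=\int_0^1b(r)e^{-pr}dr.\tag{6}$$
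By (5) at $s=1$, the transfer function of the plant is $e^{-pd}/(\Delta-\Gamma e^{-p\tau})$. Integration by parts gives
$$|\Gamma(p)|\le \frac{C}{1+|p|},\qquad \operatorname{Re}p\ge-1.\tag{7}$$

For a time-invariant controller, let
$$D=\det(pI-A_c),\qquad N=-D\cdot\big(C_c(pI-A_c)^{-1}B_c+D_c\big).$$
Then $D$ is a monic polynomial of degree $n$, and $N$ is a polynomial of degree at most $n$. Put
$$A=D\Delta+Ne^{-pd},\qquad B=D\Gamma,\qquad \chi=A-Be^{-p\tau}.\tag{8}$$

**Lemma 2** (Necessary conditions). If a time-invariant controller is stabilizing, then $\chi$ has no zeros in $\overline{\mathbb C}_+$. If its gain is also at most $M<\infty$, then $D/\chi,\ N/\chi\in H^\infty$ and $\|D/\chi\|_\infty\le M$.

*Proof.* Insert $w=w_0e^{pt}$ and $\xi=\xi_0e^{pt}$ into (3) and into (5) at $s=1$. The resulting linear system for $(w_0,\xi_0)$ has determinant $\chi(p)$. A zero in $\overline{\mathbb C}_+$ thus gives a solution that does not decay.

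The transfer functions from $\delta_1$ to $y$ and $U$ are $De^{-pd}/\chi$ and $-Ne^{-pd}/\chi$. Their $H^\infty$ norms are at most $M$. The functions $D/\chi$ and $N/\chi$ are bounded for large $\operatorname{Re}p$, so they are bounded on $\mathbb C_+$. Removing the factor $e^{-pd}$ does not change the modulus on the imaginary axis. ∎

Our constructions use filters $S_i,R_i\in\mathscr R$ with $S_i(\infty)=1$, and a continuous function $\theta:\mathbb R\to[0,1]$. With $\theta_0=1-\theta$ and $\theta_1=\theta$, the control law is
$$U=\sum_{i=0}^1\theta_i(t)\big[(1-S_i)U-R_i(y+\delta_2)\big].\tag{9}$$
We take minimal realizations of the filters. Since $1-S_i$ is strictly proper, (9) has the form (3), and its order is the sum of the degrees of the filters. For a time-invariant controller we set $\theta=0$ and keep one pair $(S,R)$.

**Lemma 3** (Sufficient condition). Suppose that
$$\mathcal X=\sum_i\theta_i(t)\big(S_i\Delta+R_ie^{-pd}-S_i\Gamma e^{-p\tau}\big)\tag{10}$$
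has a bounded causal inverse on $L^2(\mathbb R)$. Then (9) is stabilizing, with gain at most
$$1+C\|\mathcal X^{-1}\|\sum_i\big(\|S_i\|_\infty+\|R_i\|_\infty\big).$$

*Proof.* For a solution starting at $t_0$, let $v(t)=w(t+1)$ for $t\ge t_0$. Extend $v,U,y,\delta_1,\delta_2$ by zero to $t<t_0$. From (5) and (9),
$$U+\delta_1=(\Delta-\Gamma e^{-p\tau})v+e_1,\qquad y=e^{-pd}v+e_2,\qquad \sum_i\theta_i\big[S_iU+R_i(y+\delta_2)\big]=e_3 .$$
The terms $e_1,e_2$ involve only $w$ on $[t_0-\tau,t_0+1]$, and $e_3$ comes from the free response of the stable filters. Their $L^2$ norms are bounded by a multiple of the norm of the initial state. Hence
$$\mathcal Xv=e+\sum_i\theta_i(S_i\delta_1-R_i\delta_2),$$
where $e$ obeys the same kind of bound. By causality, $v$ is the image of the right side under $\mathcal X^{-1}$. At zero initial state this gives the gain bound.

Now let $\delta_1=\delta_2=0$. Then $w,U,y\in L^2$. By (4), (5) and the stability of the filters, the norm of the closed-loop state is bounded and square integrable in time. Both bounds are proportional to the initial norm and uniform in $t_0$. For a linear evolution process, these two properties imply uniform exponential stability (Datko's theorem [18]). ∎

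### 2.2. The recycle threshold

Let $X-1$ be the Laplace transform of the restriction to $[0,d]$ of the resolvent kernel $a+a*a+\cdots$. The impulse response of $X\Delta-1$ vanishes on $[0,d]$ and has compact support. So there is $Y\in\mathscr A$ with $X\Delta+Ye^{-pd}=1$. Consequently
$$(X+e^{-pd}Q)\Delta+(Y-Q\Delta)e^{-pd}=1,\qquad Q\in\mathscr A,\tag{11}$$
and the functions in (8) satisfy
$$D=XA+e^{-pd}(YD-XN).\tag{12}$$

**Definition 2.** The recycle threshold is
$$\gamma=\inf_{Q\in\mathscr A}\big\|\Gamma\,(X+e^{-pd}Q)\big\|_\infty .\tag{13}$$
The recycle is called *strong* if $\gamma>1$.

This is the optimal gain from the recycle inlet to $w$ when the recycle line is cut, a weighted sensitivity problem of the type studied in [6]. It does not depend on $\tau$, and it is positively homogeneous in $c$. Every function inside the norm in (13) has the same impulse response as $\Gamma/\Delta$ on $[0,d]$, so
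$$\gamma\ge\|\Gamma/\Delta\|_{L^2(0,d)\to L^2(0,d)}.\tag{14}$$

**Lemma 4.** Let $Z_j,\Theta_j\in H^\infty$ satisfy $Z_j-\Theta_jX\in e^{-pd}H^\infty$. Suppose that $\sup_j\|\Theta_j\|_\infty<\infty$ and that $\Theta_j\to1$ pointwise in $\mathbb C_+$. Then $\liminf_j\|\Gamma Z_j\|_\infty\ge\gamma$.

*Proof.* Allowing complex kernels does not change (13), as one sees by averaging $Q(p)$ with $\overline{Q(\bar p)}$. By (7) and the Hahn–Banach theorem in $C_0(i\mathbb R)$, there is a measure $\mu$ of total variation at most one such that
$$\int\Gamma X\,d\mu=\gamma,\qquad \int\Gamma e^{-pd}Q\,d\mu=0\quad(Q\in\mathscr A).$$
The Fourier transform of the measure $\Gamma e^{-pd}\mu$ vanishes on a half-line. By the F. and M. Riesz theorem [19, Ch. II], this measure has a density in the Hardy space $H^1(\mathbb C_+)$, and it annihilates $H^\infty$. Let $\psi$ be the density of the absolutely continuous part of $\mu$. Then $\Gamma\,d\mu=\Gamma\psi\,d\omega$, and
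$$\|\Gamma Z_j\|_\infty\ge\Big|\int\Gamma Z_j\psi\,d\omega\Big|=\Big|\int\Theta_j\Gamma X\psi\,d\omega\Big|.$$
The Poisson kernels span a dense subspace of $L^1$, so $\Theta_j\to1$ weak-$*$ in $L^\infty$. The last integral therefore tends to $\gamma$. ∎

## 3. Delay Compensation under Time-Invariant Controllers

We first recall a classical factorization. Let $\mathscr E_l$ be the set of Laplace transforms of nonzero complex distributions supported in $[0,l]$.

**Theorem 1** (Factorization in the Cartwright class [20, Lecture 17]). Let $Z\in\mathscr E_l$, and let $l_0$ be the midpoint of the smallest interval containing the support of its distribution. The zeros $\alpha$ of $Z$, counted with multiplicity, satisfy $\sum(1+|\operatorname{Re}\alpha|)/(1+|\alpha|^2)<\infty$, and
$$\frac{Z'(p)}{Z(p)}=-l_0+\lim_{r\to\infty}\sum_{|\alpha|<r}\frac1{p-\alpha}.\tag{15}$$

In particular, $\operatorname{Re}(Z'/Z)\ge-l_0$ on every right half-plane in which $Z$ has no zeros.

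In Sections 3.1–3.3 we assume $\gamma>1$, so that $\Gamma\not\equiv0$. We consider a stabilizing time-invariant controller of order $n$ and write
$$m=n+1,\qquad \ell=\tau+1,\qquad z=e^{-p\tau},\qquad \gamma_1=\min\{2,(1+\gamma)/2\}.$$
Then $A,B\in\mathscr E_d$, $\chi\in\mathscr E_\ell$, and $1<\gamma_1<\gamma$. Both lower bounds come from showing that a controller of too low an order would violate Lemma 4.

### 3.1. Estimates for the characteristic function

The first lemma is a consequence of the Hermite–Biehler monotonicity of the phase.

**Lemma 5.** On $\overline{\mathbb C}_+$ we have $\chi'+\ell\chi\ne0$ and $|\chi'|\le|\chi'+\ell\chi|$. On the imaginary axis,
$$(\tau-1)|B|\le(\tau+1)|A|+2|A'|+2|B'|.\tag{16}$$

*Proof.* Since $\chi(p)/p^n\to1$ as $p\to+\infty$, the support of the distribution of $\chi$ contains $0$. Hence $l_0\le\ell/2$, and Lemma 2 gives $\operatorname{Re}(\chi'/\chi)\ge-\ell/2$ on $\overline{\mathbb C}_+$. This proves the first two assertions. Inequality (16) follows from the second one and
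$$\chi'=A'+(\tau B-B')z,\qquad \chi'+\ell\chi=\ell A+A'-(B+B')z.\tag{17}$$
∎

**Lemma 6.** There is a constant $C_1$, independent of the controller, with the following property. If $x_0\ge0$ and $A$ has no zeros in $\operatorname{Re}p>x_0$, then
$$\Big|\frac{A'(p)}{A(p)}\Big|\le C_1\Big(1+\frac m{\operatorname{Re}p-x_0}\Big),\qquad \operatorname{Re}p>x_0.\tag{18}$$
Moreover, $|A(p)|/(1+|p|)^n$ is bounded away from zero on $\operatorname{Re}p\ge x_1$ for each $x_1>x_0$.

*Proof.* Fix $p_0=x_0+i\omega$ and write
$$A(p_0+u)=D_1(u)\Delta(p_0+u)+N_1(u)e^{-ud},$$
where $D_1,N_1$ are polynomials of degree at most $n$. Choose $r_0=Cm$ so large that $r_0\ge2\max|a|$ and $e^{r_0}\ge12\cdot50^{2n}$. Let $r\ge r_0$. Then $|\Delta(p_0+u)-1|\le1/2$ for real $u\ge r$.

First, we find a point where $A$ is not small. Let $\mu_D,\mu_N$ be the maxima of $|D_1|,|N_1|$ on $|u|\le8r$. By Bernstein's growth estimate, a polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(2|v|+1)^n$ at $v\in\mathbb C$. So on each of the segments $[r,2r]$ and $[3r,4r]$, the maxima of $|D_1|$ and $|N_1|$ are at least $50^{-n}\mu_D$ and $50^{-n}\mu_N$.

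If $\mu_N\ge3\cdot50^ne^{2rd}\mu_D$, then at the maximum point of $|N_1|$ on $[r,2r]$,
$$|A|\ge50^{-n}e^{-2rd}\mu_N-\tfrac32\mu_D\ge\tfrac12\,50^{-n}e^{-2rd}\mu_N .$$
Otherwise, at the maximum point of $|D_1|$ on $[3r,4r]$,
$$|A|\ge\big(\tfrac12\,50^{-n}-3\cdot50^ne^{-rd}\big)\mu_D\ge\tfrac14\,50^{-n}\mu_D .$$
In both cases some $u_1\in[r,4r]$ satisfies $|A(p_0+u_1)|\ge e^{-Cr}(\mu_D+\mu_N)$.

Second, the function
$$v(u)=\log\frac{\|\Delta\|_\infty(\mu_D+\mu_N)}{|A(p_0+u)|}$$
is nonnegative and harmonic on $|u-4r|<4r$. Harnack's inequality gives $v(4r)\le7v(u_1)\le Cr$, and then $|\nabla v(4r)|\le v(4r)/(2r)\le C$. Thus $|A'/A|\le C$ on $\operatorname{Re}p\ge x_0+4r_0$.

Third, the function $\phi(u)=d+(A'/A)(p_0+u)$ has nonnegative real part on $\mathbb C_+$, by Theorem 1. The Schwarz–Pick lemma gives $|\phi'(u)|\le|\phi(u)|/u$ for $u>0$, so $u|\phi(u)|$ is nondecreasing. Hence $|\phi(u)|\le Cr_0/u$ for $0<u\le4r_0$. This proves (18).

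Finally, $A/D\to1$ uniformly as $\operatorname{Re}p\to\infty$. This gives the last assertion far to the right. Integrating (18) along horizontal lines extends it to $\operatorname{Re}p\ge x_1$. ∎

Let $\varpi$ be the probability measure $d\omega/(\pi(1+\omega^2))$. For $Z\in\mathscr E_d$ with zeros $\alpha$, put
$$\mathcal N(Z)=\sum_\alpha\frac{1+|\operatorname{Re}\alpha|}{(1+|\operatorname{Re}\alpha|)^2+(\operatorname{Im}\alpha)^2}<\infty .$$
The next lemma uses the standard argument for Kolmogorov's weak-type inequality.

**Lemma 7.** If $Z\in\mathscr E_d$ is real on $\mathbb R$ and $\lambda\ge2d$, then
$$\varpi\{\omega:|Z'(i\omega)|\ge\lambda|Z(i\omega)|\}\le8\mathcal N(Z)/\lambda .$$

*Proof.* With conjugate zeros grouped together, define
$$\phi_-(p)=\sum_{\operatorname{Re}\alpha\le0}\frac1{p-\alpha},\qquad \phi_+(p)=\sum_{\operatorname{Re}\alpha>0}\frac1{p+\bar\alpha}.$$
Both functions have nonnegative real part on $\mathbb C_+$ and are real at $p=1$, where their sum is $\mathcal N(Z)$. On the imaginary axis, $Z'/Z=-l_0+\phi_--\overline{\phi_+}$. So at almost every point of the set in question, $|\phi_-|\ge\lambda/4$ or $|\phi_+|\ge\lambda/4$.

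The harmonic function $\operatorname{Re}[\phi_\pm/(\phi_\pm+\lambda/4)]$ takes values in $[0,1]$. It is at least $1/2$ where $|\phi_\pm|\ge\lambda/4$. The Poisson formula at $p=1$ gives $\varpi\{|\phi_\pm|\ge\lambda/4\}\le8\phi_\pm(1)/\lambda$. ∎

### 3.2. The order needed for stabilization

**Theorem 2.** If $\gamma>1$, there is $\kappa=\kappa(f,c,h)>0$ such that every stabilizing time-invariant controller satisfies $n+1\ge\kappa\sqrt\tau$.

*Proof.* Suppose not. Then there is a sequence of delays and stabilizing controllers with $m^2/\tau\to0$. We omit the index and consider only sufficiently late terms.

Let $x_0$ be the least nonnegative number such that $A$ has no zeros in $\operatorname{Re}p>x_0$. It is finite because $A/D\to1$ as $\operatorname{Re}p\to\infty$. Fix $K\ge64(1+C_1)$ with $(K+4C_1)/(K-4C_1)<\gamma_1$, and set
$$\sigma=\max\{2x_0,\ Km/\tau\},\qquad J(p)=e^{\sigma d}A(p+\sigma).$$
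The function $J\in\mathscr E_d$ has no zeros in $\overline{\mathbb C}_+$. Every zero $\alpha$ of $A$ has $\operatorname{Re}\alpha\le\sigma/2$, so $|p-\alpha|\le|p+\sigma-\alpha|$ on $\overline{\mathbb C}_+$. The product formula obtained by integrating (15) therefore gives $|A|\le|J|$ there.

By Lemma 6, the functions $D/J$, $N/J$ and $B/J$ belong to $H^\infty$. The same lemma gives $|J'/J|\le C_1(1+2\tau/K)$ on $\overline{\mathbb C}_+$ and, for a suitable branch of the logarithm,
$$\Big|\log\frac{A(p)}{J(p)}\Big|\le\sigma\Big(d+C_1+\frac{C_1m}{\operatorname{Re}p-x_0}\Big),\qquad \operatorname{Re}p>x_0.\tag{19}$$
The rest of the proof has three steps.

First, we show that $\mu:=\|B/J\|_\infty\le\gamma_1$. We use the classical argument for Bernstein's inequality with a majorant. Let $Z\in\mathscr E_d$ satisfy $|Z|\le|J|$ on $\overline{\mathbb C}_+$. For complex $|\varsigma|<1$, the function $J-\varsigma Z$ has no zeros there, so its logarithmic derivative has real part at least $-d$. Hence
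$$(J'+2dJ)-\varsigma(Z'+2dZ)\ne0\qquad\text{for all }|\varsigma|<1 .$$
It follows that $|Z'+2dZ|\le|J'+2dJ|$, and so
$$|Z'|\le\lambda|J|,\qquad \lambda=4d+C_1(1+2\tau/K).$$
Apply this to $Z=A$ and $Z=B/\mu$. Divide (16) by $|J|$ and take the supremum over the axis to get
$$(\tau-1)\mu\le\tau+1+2\lambda(1+\mu).$$
Since $\lambda/\tau\to2C_1/K$, the choice of $K$ gives $\mu\le\gamma_1\le2$ for large $\tau$.

Second, we show that $\sigma=Km/\tau$. Otherwise $\sigma=2x_0>Km/\tau$, and $A$ has a zero $p_0$ with $\sigma/4\le\operatorname{Re}p_0\le\sigma/2$. The function $v=\log(3|J|/|\chi|)$ is nonnegative and harmonic on $\mathbb C_+$. Since $\chi(p_0)=-B(p_0)e^{-p_0\tau}$, we have $v(p_0)\ge\tau\sigma/4$. At $p_1=\sigma+i\operatorname{Im}p_0$, Harnack's inequality in the half-plane gives $v(p_1)\ge\tau\sigma/16$. Therefore
$$|A(p_1)/J(p_1)|\le3e^{-\tau\sigma/16}+2e^{-\tau\sigma}\le5e^{-\tau\sigma/16}.$$
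Comparison with (19) yields
$$\tau\sigma/16\le\log5+\sigma(d+C_1)+2C_1m .$$
For $\tau\ge32(d+C_1)$ this implies $\tau\sigma\le64(1+C_1)m\le Km$, a contradiction.

Third, we pass to the limit. We now know that $\sigma m=Km^2/\tau\to0$ and $x_0\to0$. By (19), $\Theta=A/J$ tends to $1$ pointwise in $\mathbb C_+$, and $\|\Theta\|_\infty\le1$. By (12), $D/J-\Theta X\in e^{-pd}H^\infty$. Lemma 4 gives
$$\gamma\le\liminf\|\Gamma D/J\|_\infty\le\gamma_1,$$
which is false. ∎

### 3.3. The order needed for a prescribed gain

**Theorem 3.** If $\gamma>1$, there is $\kappa=\kappa(f,c,h)>0$ such that every stabilizing time-invariant controller with gain at most $M\in[2,\infty)$ satisfies $(n+1)\log M\ge\kappa\tau$.

*Proof.* Suppose that $m\log M/\tau\to0$ along a sequence. Put $M'=2(1+\|\Gamma\|_\infty)M$. Then also $m\log M'/\tau\to0$. By Lemma 2, $\|B/\chi\|_\infty\le M'/2$. We construct two multipliers that tend to $1$ and together reduce this bound to $\gamma_1$.

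First, the identity $A/\chi=1+(B/\chi)z$ shows that $A$ has no zeros in $\operatorname{Re}p>x_0:=(\log M')/\tau$, where $x_0\to0$. It also shows that $A/\chi\to1$ locally uniformly in $\mathbb C_+$. Hence $\chi'/\chi-A'/A\to0$, and (18) gives $\chi'/(\ell\chi)\to0$ pointwise. Using Lemma 5, we see that
$$\Theta^{(1)}=\frac{\ell\chi}{\chi'+\ell\chi}$$
satisfies $\|\Theta^{(1)}\|_\infty\le2$ and $\Theta^{(1)}\to1$ pointwise.

Second, fix $\varepsilon\in(0,1/10)$ so small that
$$\frac{r_\varepsilon}{1-\varepsilon-2\varepsilon r_\varepsilon}\le\gamma_1,\qquad r_\varepsilon=\frac{1+3\varepsilon}{1-3\varepsilon}.$$
Let $\Omega$ be the set of frequencies at which $|A'|\ge\varepsilon\tau|A|$ or $|B'|\ge\varepsilon\tau|B|$. Outside $\Omega$, and for $\tau\ge1/\varepsilon$, (16) and (17) give
$$|B|\le r_\varepsilon|A|,\qquad |\chi'+\ell\chi|\ge\ell(1-\varepsilon-2\varepsilon r_\varepsilon)|A| .$$
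Thus $|\Theta^{(1)}B/\chi|$ is at most $\gamma_1$ outside $\Omega$, and it is at most $M'$ on $\Omega$.

Third, we estimate the size of $\Omega$. Each zero of $D$ contributes at most one to $\mathcal N(B)$, so $\mathcal N(B)\le n+\mathcal N(\Gamma)$. Once $x_0\le1/2$, termwise comparison together with (15) and (18) gives
$$\mathcal N(A)\le3\sum_\alpha\operatorname{Re}\frac1{1-\alpha}\le3\Big(\frac{A'(1)}{A(1)}+d\Big)\le Cm .$$
By Lemma 7, $\varpi(\Omega)\le Cm/\tau$.

Let $\Theta^{(2)}$ be the outer function, positive at $p=1$, whose modulus is $1/M'$ on $\Omega$ and $1$ elsewhere on the axis. Then $\|\Theta^{(2)}\|_\infty\le1$ and
$$\Theta^{(2)}(1)=\exp\big(-\varpi(\Omega)\log M'\big)\to1 .$$
By the Schwarz–Pick lemma, $\Theta^{(2)}\to1$ pointwise in $\mathbb C_+$.

Finally, set $\Theta=\Theta^{(1)}\Theta^{(2)}$ and $Z=\Theta D/\chi$. Then $\|\Gamma Z\|_\infty\le\gamma_1$. By (12), Lemma 2 and $\tau\ge d$,
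$$\frac D\chi-X=e^{-pd}\,\frac{YD-XN+XBe^{-p(\tau-d)}}{\chi}\in e^{-pd}H^\infty .$$
Lemma 4 again gives the contradiction $\gamma\le\gamma_1$. ∎

### 3.4. Controllers that attain the bounds

The design confines the unavoidable amplification of the recycle stream to a frequency band whose width is of order $1/k$. The recycle delay then has to be modeled only in that band.

We use the following facts on Padé approximants and Bessel polynomials [21], [22, §10.49]. The polynomial
$$P_l(u)=\sum_{j=0}^l\frac{(2l-j)!\,l!}{(2l)!\,j!\,(l-j)!}\,u^j$$
is Hurwitz, satisfies $|P_l(i\omega)|\ge1$ for real $\omega$, and obeys
$$P_l(u)e^{-u}-P_l(-u)=(-1)^{l+1}\frac{u^{2l+1}}{(2l)!}\int_0^1t^l(1-t)^le^{-ut}dt .$$
Hence $P_l(-u)/P_l(u)$ is a stable all-pass function, and
$$\Big|\frac{P_l(-i\omega)}{P_l(i\omega)}-e^{-i\omega}\Big|\le\frac{|\omega|^{2l+1}}{(2l+1)!}.\tag{20}$$

**Theorem 4.** For any value of $\gamma$, there are $k_0$ and $C_2\ge2$, depending only on $(f,c,h)$, with the following property. For every integer $k\ge k_0$ and every $\tau\ge d$, some time-invariant stabilizing controller has order at most $C_2(k+\tau/k)$ and gain at most $C_22^k$.

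*Proof.* Write $[Z]$ for the total variation on $[0,d]$ of the impulse response of $Z$. For causal convolutions, $[Z_1Z_2]\le[Z_1][Z_2]$. The construction has four steps.

First, we choose a fixed filter that attenuates the recycle stream. Take a real $\varphi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,d]$, and write $\varphi(t)=\int\check\varphi(u)e^{iut}du$. For $\beta>0$, multiply the impulse response of $e^{-\beta/p}$ by $\varphi$, and let $F_\beta\in1+\mathscr A$ be the Laplace transform of the product. Then
$$F_\beta(p)=\int\check\varphi(u)e^{-\beta/(p-iu)}du,\qquad F_\beta(i\omega)=\int\check\varphi(\omega-u)e^{i\beta/u}du .$$
On the axis, the family $F_\beta$ is uniformly bounded and equicontinuous. It tends to zero pointwise as $\beta\to\infty$, by the Riemann–Lebesgue lemma in the variable $1/u$. By (7), we can therefore fix $\beta$ with $\|\Gamma XF_\beta\|_\infty<1/32$.

By construction, $[e^{\beta/p}XF_\beta\Delta-1]=0$. Approximating $XF_\beta-1$ in $\mathscr A$, we obtain $F\in\mathscr R$ with
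$$F(\infty)=1,\qquad \|\Gamma F\|_\infty\le\tfrac1{32},\qquad [e^{\beta/p}F\Delta-1]\le\tfrac18.\tag{21}$$
Using (7) again, fix $\varrho\in(0,1)$ such that $\Gamma F$ is analytic and bounded by $1/16$ on $\operatorname{Re}p>-\varrho$.

Second, we replace $e^{\beta/p}$ by a stable rational function. Put
$$\eta=\frac{\beta}{(2/\pi-1/2)\,k},\qquad V_k(p)=\prod_{j=1}^k\frac{p+\eta\,e^{i\pi(2j-k-1)/(2k)}}{p+\eta/2}.$$
The numerator is a Butterworth polynomial, so $|V_k(i\omega)|^2=(\omega^{2k}+\eta^{2k})/(\omega^2+\eta^2/4)^k$. Hence
$$\|V_k\|_\infty\le\sqrt2\,2^k,\qquad |V_k(i\omega)|\le\sqrt2\quad\text{for }|\omega|\ge\eta.\tag{22}$$
As $k\to\infty$, uniformly on $|p|=1$,
$$\log V_k(p)=\frac\eta p\Big(\frac1{\sin(\pi/2k)}-\frac k2\Big)+O(k\eta^2)\to\frac\beta p .$$
For large $k$, the impulse response of $V_k-1$ is $\frac1{2\pi i}\oint_{|p|=1}(V_k-1)e^{pt}dp$. The same formula holds for $e^{\beta/p}-1$. Thus $[V_k-e^{\beta/p}]\to0$. Set $S=V_kF$. By (21), there is $k_0$ such that $\eta\le\varrho$ and $[S\Delta-1]\le1/4$ for $k\ge k_0$.

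Third, we cancel the impulse response of $S\Delta$ after time $d$. Let $S-1$ have the impulse response $C_Se^{A_St}B_S$ in a minimal realization. For $t\ge1$, the impulse response of $S\Delta$ is
$$g(t)=C_Se^{A_St}\Big(I-\int_0^1a(r)e^{-A_Sr}dr\Big)B_S .$$
Let $R^{(1)}$ be the Laplace transform of $-g(t+d)$, $t\ge0$. It belongs to $\mathscr R$ and has degree at most $\deg S$. Since $d\ge1$,
$$\|S\Delta+R^{(1)}e^{-pd}-1\|_\infty\le[S\Delta-1]\le\tfrac14.\tag{23}$$

Fourth, we cancel the recycle term in the band $|\omega|\le\eta$. In the disc variable $p/(p+2\varrho)$, the function $16\Gamma F$ is bounded by one and has real Taylor coefficients. Schur's algorithm [19, Ch. I] gives a real rational function of degree at most $k$, bounded by one, with the same first $k$ coefficients. After division by $16$, and by Schwarz's lemma, we obtain $H\in\mathscr R$ with
$$\deg H\le k,\qquad \|H\|_\infty\le\tfrac1{16},\qquad |(H-\Gamma F)(i\omega)|\le\tfrac18\,2^{-k}\quad\text{for }|\omega|\le\eta .$$
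Let $l=k+\lceil e\tau\eta\rceil$ and $\Pi(p)=P_l(-p(\tau-d))/P_l(p(\tau-d))$. By (20),
$$|\Pi(i\omega)-e^{-i\omega(\tau-d)}|\le\Big(\frac{e\tau\eta}{2l+1}\Big)^{2l+1}\le2^{-k}\quad\text{for }|\omega|\le\eta .$$
Put $R^{(2)}=V_kH\Pi$. On the axis,
$$|R^{(2)}e^{-pd}-S\Gamma e^{-p\tau}|=|V_k|\,\big|H\Pi-\Gamma Fe^{-p(\tau-d)}\big| .$$
By (21) and (22), this is at most $\sqrt2(\frac18+\frac1{32})$ for $|\omega|\le\eta$, and at most $\sqrt2(\frac1{16}+\frac1{32})$ for $|\omega|\ge\eta$. Both numbers are less than $1/4$.

With $R=R^{(1)}+R^{(2)}$, (23) now gives $\|\mathcal X-1\|_\infty\le1/2$ in (10). Moreover,
$$\deg S+\deg R\le4k+2\deg F+l\le C(k+\tau/k),\qquad \|S\|_\infty+\|R\|_\infty\le C2^k .$$
Lemma 3 completes the proof. ∎

**Theorem 5** (Order law). Under Assumption 1, there are constants $C,\tau_0,M_0$, depending only on $(f,c,h)$, such that the following holds for all $\tau\ge\tau_0$ and $M\in[M_0,\infty]$.

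(i) If $\gamma<1$, then $n_*(\tau,M)\le C$, and one controller serves all these $\tau$.

(ii) If $\gamma>1$, then
$$\frac1C\Big(\sqrt\tau+\frac\tau{\log M}\Big)\le n_*(\tau,M)\le C\Big(\sqrt\tau+\frac\tau{\log M}\Big).\tag{24}$$

*Proof.* For (i), choose $Q$ for which the norm in (13) is less than one. Approximate $X+e^{-pd}Q$ and $Y-Q\Delta$ by $S,R\in\mathscr R$ with $S(\infty)=1$. By (11), a sufficiently close approximation gives $\sup_\tau\|\mathcal X-1\|_\infty<1$. Lemma 3 applies.

For (ii), the lower bound follows from Theorems 2 and 3, since $n\ge(n+1)/2$ once $\kappa\sqrt\tau>1$. For the upper bound, take $\tau_0\ge k_0^2$ and $M_0\ge\max\{C_2^2,\,C_22^{k_0}\}$. Apply Theorem 4 with
$$k=\big\lfloor\min\{\sqrt\tau,\ \log_2(M/C_2)\}\big\rfloor .$$
Then $k\ge k_0$, the gain is at most $M$, and $k+\tau/k\le C(\sqrt\tau+\tau/\log M)$. ∎

**Remark 1.** A method-of-lines implementation of the observer-based controller of [1] has the form (3), with exact or learned gains. For $\gamma>1$, no training procedure can therefore keep the gain bounded with $o(\tau)$ states. Controllers of order $O(\sqrt\tau)$ exist, but by (24) their gain is exponentially large in $\sqrt\tau$.

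**Corollary 1.** Let $\gamma>1$. Consider a controller $\dot\xi=\Phi(\xi,y)$, $U=\Psi(\xi,y)$ on $\mathbb R^n$. Suppose that $\Phi$ and $\Psi$ are globally Lipschitz, vanish at the origin and are differentiable there. If the origin of the closed loop is locally exponentially stable, then $n+1\ge\kappa\sqrt\tau$.

*Proof.* Multiply an initial state by $\varepsilon$ and divide the resulting solution by $\varepsilon$. This gives the solution for the maps $\Phi(\varepsilon\,\cdot)/\varepsilon$ and $\Psi(\varepsilon\,\cdot)/\varepsilon$. These maps have fixed Lipschitz constants and converge pointwise to the linearizations as $\varepsilon\to0$.

Apply Gronwall's inequality and dominated convergence on successive unit time intervals. The scaled solutions converge to the solution under the linearized controller, which therefore obeys the same exponential estimate. Theorem 2 applies to that controller. ∎

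## 4. Delay Compensation under a Periodic Controller of Fixed Order

When $\gamma>1$, no controller makes a single pass through the plant contractive. A controller that changes between passes can amplify different frequencies on different passes. We first show that this can make the average logarithmic gain negative at every frequency.

For filters as in (9), put $E_i=1-S_i\Delta-R_ie^{-pd}$ and $G_i=\Gamma S_i$. The frequency response of one pass with frozen $\theta$ is
$$W(\theta,\omega)=\frac{(1-\theta)G_0(i\omega)+\theta G_1(i\omega)}{1-(1-\theta)E_0(i\omega)-\theta E_1(i\omega)} .$$

**Lemma 8.** There are $S_i,R_i\in\mathscr R$ with $S_i(\infty)=1$, $R_i(\infty)=0$ and $\|E_i\|_\infty\le1/4$, a trigonometric polynomial $\vartheta:\mathbb R\to[0,1]$, and numbers $\varepsilon,\alpha_0>0$, such that
$$\frac1{2\pi}\int_0^{2\pi}\log\big(|W(\vartheta(u),\omega)|+2\varepsilon\big)\,du\le-\alpha_0\qquad\text{for all }\omega\in\mathbb R.\tag{25}$$

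*Proof.* Let $\phi(p)=e^{pd}(1+p/k)^k$, and let $T$ be its Taylor polynomial of degree $k-1$ at zero. Then $Z_k=1-T/\phi$ belongs to $1+e^{-pd}\mathscr A$. Leibniz's rule gives $|\phi^{(k)}(i\omega')|\le(d+1)^k|\phi(i\omega)|$ for $|\omega'|\le|\omega|$. By Taylor's formula,
$$|Z_k(i\omega)|\le\frac{((d+1)|\omega|)^k}{k!} .$$
With (7), this yields
$$\big\|(\Gamma X)^{k-1}\,\Gamma XZ_k\big\|_\infty\le C^k/k! .$$
Fix $k\ge2$ for which the right side is less than one.

Both $X$ and $XZ_k$ have the form $X+e^{-pd}Q$. Approximate the two corresponding pairs in (11) by rational pairs $(S_0,R_0)$ and $(S_1,R_1)$ with the required values at infinity. For sufficiently close approximations, $\|E_i\|_\infty\le1/4$, and for some $\varepsilon>0$,
$$\sup_\omega\big(|W(0,\omega)|+2\varepsilon\big)^{k-1}\big(|W(1,\omega)|+2\varepsilon\big)<1 .$$
Thus (25) holds when $\vartheta$ is the indicator of an arc of length $2\pi/k$. The Fejér means of this indicator take values in $[0,1]$ and converge to it in $L^1$. The function $\log(|W(\theta,\omega)|+2\varepsilon)$ is Lipschitz in $\theta$, uniformly in $\omega$. So (25) holds for a Fejér mean, with a smaller $\alpha_0$. ∎

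**Theorem 6.** Let Assumption 1 hold, with any value of $\gamma$. Take the filters and the function $\vartheta$ from Lemma 8. There are positive constants $\tau_1,\nu_1,C_3$, depending only on $(f,c,h)$, with the following property. Whenever $\nu>0$ and
$$\tau_1\le\tau\le\nu_1/\nu,$$
the controller (9) with $\theta(t)=\vartheta(\nu t)$ is stabilizing, and its gain is at most $\exp(C_3/(\nu\tau))$. Its order is independent of $\tau$ and $\nu$.

*Proof.* We work in the complex space $L^2(\mathbb R)$. Put
$$\mathcal E=\sum_i\theta_iE_i,\qquad \mathcal G=\sum_i\theta_iG_i,\qquad \mathcal W=(I-\mathcal E)^{-1}\mathcal G,$$
where $\|\mathcal E\|\le1/2$. With $\mathcal Z$ denoting the delay by $\tau$,
$$\mathcal X=(I-\mathcal E)(I-\mathcal W\mathcal Z).$$
A subscript $j$ on $\mathcal E,\mathcal G,\mathcal W$ means that $\theta(t)$ is replaced by $\theta(t+j\tau)$. Take $\nu_1\le1$ and $K=\lceil2\pi/(\nu\tau)\rceil$, so that $2\pi\le K\nu\tau\le4\pi$. Then
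$$(\mathcal W\mathcal Z)^K=\mathcal Z^K\mathcal W_K\cdots\mathcal W_1 .$$
We show in four steps that this operator has norm at most $1/2$.

First, we localize in frequency and introduce weights in time. Let $\varepsilon_1>0$ be a number to be fixed in the fourth step. The functions $E_i,G_i$ are continuous on the axis and vanish at infinity. Hence we can choose a finite partition of $\mathbb R$ into intervals $\mathcal I$, points $\omega_{\mathcal I}\in\mathcal I$, and $\varrho>0$, as follows. On the $\varrho$-neighborhood $\mathcal I^+$ of $\mathcal I$, each of the four functions differs from its value at $\omega_{\mathcal I}$ by at most $\varepsilon_1$.

For each $\mathcal I$, fix a real trigonometric polynomial $\mu$ with
$$\varepsilon\le\mu(u)-|W(\vartheta(u),\omega_{\mathcal I})|\le2\varepsilon .$$
Let $\mu_j(t)=\mu(\nu(t+j\tau))$ and $m_j=\mu_{j+1}\cdots\mu_K$, with $m_K=1$. For a unit vector $g$ whose Fourier transform is supported in $\mathcal I$, define
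$$u_0=m_0g,\qquad u_j=m_j\mathcal W_j\cdots\mathcal W_1g,\qquad v_j=\mathcal W_{j+1}u_j .$$
Compare $\sum_{j=1}^K\log\mu_j(t)$ with the integral of $\log\mu$ over one period. By (25), $\log m_0(t)\le-\alpha_0K+C$ for all $t$. Thus
$$\|u_0\|\le Ce^{-\alpha_0K}.\tag{26}$$

Second, we bound the leakage out of $\mathcal I^+$. Let $\Lambda$ be the Fourier multiplier with symbol
$$\exp\big(\lambda\min\{\operatorname{dist}(\omega,\mathcal I),\varrho\}/\nu\big).$$
Multiplication by $e^{ir\nu t}$ shifts frequencies by $r\nu$, so
$$\|\Lambda e^{ir\nu t}\Lambda^{-1}-e^{ir\nu t}\|\le e^{\lambda|r|}-1 .$$
The operator $\Lambda$ commutes with convolutions, and $\vartheta,\mu$ are fixed trigonometric polynomials. We can therefore fix $\lambda>0$ and $C_4\ge1$, independently of $\nu,\tau,j$, such that
$$\|\Lambda\mathcal E_j\Lambda^{-1}\|\le\tfrac34,\qquad \|\Lambda\mathcal W_j\Lambda^{-1}\|\le C_4,\qquad \|\Lambda\mu_j\Lambda^{-1}\|\le C_4 .$$
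The vectors $u_j,v_j$ result from applying at most $K+1$ factors of the form $\mathcal W_i$ or $\mu_i$ to $g=\Lambda g$. Their components with frequencies outside $\mathcal I^+$ thus have norm at most
$$C_4^{K+1}e^{-\lambda\varrho/\nu}\le\big(C_4^2e^{-\lambda\varrho\tau/(4\pi)}\big)^K\le e^{-\alpha_0K},\tag{27}$$
provided that $\tau_1$ is large enough.

Third, we freeze the frequency. In the equation $(I-\mathcal E_{j+1})v_j=\mathcal G_{j+1}u_j$, replace each of $E_i,G_i$ by its value at $\omega_{\mathcal I}$. By (27), the error has norm at most $2\varepsilon_1(\|u_j\|+\|v_j\|)+Ce^{-\alpha_0K}$. The frozen factor on the left is a function of modulus at least $3/4$. Dividing by it gives
$$\big\|v_j-W\big(\theta(\cdot+(j+1)\tau),\omega_{\mathcal I}\big)u_j\big\|\le C_5\varepsilon_1\|u_j\|+Ce^{-\alpha_0K},\tag{28}$$
where $C_5$ depends only on the four filters.

Fourth, we commute the weights with the convolutions. We have
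$$|(\log m_j)'|\le K\nu\max|\mu'/\mu|\le C/\tau .$$
Each $Z\in\{E_0,E_1,G_0,G_1\}$ has an exponentially decaying impulse response $g_Z$. For large $\tau$, Young's inequality gives
$$\|m_jZm_j^{-1}-Z\|\le\int_0^\infty|g_Z(t)|\big(e^{Ct/\tau}-1\big)dt\le C/\tau .$$
Since $\|\mathcal E_{j+1}\|\le1/2$, it follows that $\|m_j\mathcal W_{j+1}m_j^{-1}-\mathcal W_{j+1}\|\le C/\tau$ for large $\tau$.

Let $\overline W=\sup|W|$ and $q_0=\overline W/(\overline W+\varepsilon)<1$. Then $\mu\ge\varepsilon$ and $|W(\vartheta(u),\omega_{\mathcal I})|\le q_0\mu(u)$. From the identity
$$u_{j+1}=\mu_{j+1}^{-1}\big(m_j\mathcal W_{j+1}m_j^{-1}\big)u_j$$
and (28), we obtain
$$\|u_{j+1}\|\le\Big(q_0+\frac{C_5\varepsilon_1}{\varepsilon}+\frac C\tau\Big)\|u_j\|+Ce^{-\alpha_0K}.$$
We take $\varepsilon_1=(1-q_0)\varepsilon/(2C_5)$. This number depends only on the objects in Lemma 8, so it can be fixed before the partition is chosen. For large $\tau_1$, the factor in parentheses is at most one. With (26),
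$$\|\mathcal W_K\cdots\mathcal W_1g\|=\|u_K\|\le C(K+1)e^{-\alpha_0K}.$$
Summing over the finitely many intervals gives $\|(\mathcal W\mathcal Z)^K\|\le C(K+1)e^{-\alpha_0K}$. Since $K\ge2\pi/\nu_1$, this is at most $1/2$ when $\nu_1$ is small enough.

The Neumann series of $I-\mathcal W\mathcal Z$ therefore converges. Its sum is causal and has norm at most $2\sum_{j<K}\|\mathcal W\|^j\le e^{CK}$. Lemma 3 and $K\le4\pi/(\nu\tau)$ finish the proof. ∎

**Remark 2.** Given $\bar\tau\ge2\tau_1$, choose $\nu=\nu_1/\bar\tau$. One controller then stabilizes the plant for every constant $\tau\in[\tau_1,\bar\tau]$, without estimating $\tau$ or modeling the recycle line. On $[\bar\tau/2,\bar\tau]$ its gain is at most $e^{2C_3/\nu_1}$, for any $\bar\tau$. If $\gamma>1$ and $\tau$ is large, Theorem 2 shows that freezing $\theta$ at any value destroys exponential stability.

## 5. Examples: Many Unstable Eigenvalues and a Single One

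The following examples show that the least order is not determined by the number of unstable eigenvalues.

### 5.1. Many unstable eigenvalues

Let $f=0$ and $c(s)=\bar c(1-s)$ with $\bar c>0$. Then $\Delta=X=1$ and $b(r)=\bar cr$. Take $Q=0$ in (13), and test (14) on the indicator of $[0,1]$. This gives
$$\bar c/6\le\gamma\le\bar c/2 .$$
For $\bar c<2$, one controller serves all long delays. For $\bar c>6$, the law (24) holds.

In the latter case $\Gamma(0)>1$, so $\log\Gamma$ is analytic with positive real part on some disc $|p|\le r$. For large $\tau$ and each integer $|j|\le r\tau/(4\pi)$, the map
$$p\mapsto(\log\Gamma(p)+2\pi ij)/\tau$$
is a contraction of this disc into itself. The fixed points are distinct zeros of $1-\Gamma e^{-p\tau}$ in $\mathbb C_+$. The number of unstable eigenvalues thus grows at least linearly in $\tau$, while $O(\sqrt\tau)$ controller states suffice.

### 5.2. A single unstable eigenvalue

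Let $f\equiv\bar f\in(0,4)$. Iterating (30) gives
$$a(r)=\bar f(1-r)\sum_{j\ge0}\frac{(-\bar fr(1-r))^j}{j!\,(j+1)!}>0,\qquad 0\le r<1 .$$
The steady state $\cos(\sqrt{\bar f}\,(1-s))$ of the recycle-free plant shows that $\Delta(0)=\cos\sqrt{\bar f}$. At $\bar f=\pi^2/4$ we have $\int_0^1a=1$, and the only zero of $\Delta$ in $\overline{\mathbb C}_+$ is a simple zero at the origin. Fix a slightly larger $\bar f$. Then $\Delta$ has exactly one zero $p_0$ in $\overline{\mathbb C}_+$, and $p_0>0$.

Solve (31) for $c$ with $b(r)=\varepsilon r$, where $\varepsilon>0$ is so small that $|\Gamma|<|\Delta|$ on the axis. By Rouché's theorem, the plant has exactly one unstable eigenvalue for every $\tau$. Since $\Gamma(p_0)>0$, the function $\Gamma/\Delta$ is not in $H^\infty$. So the right side of (14) tends to infinity with $h$. For every sufficiently large fixed $h$, stabilizing this one eigenvalue takes a linear time-invariant controller whose order grows like $\sqrt\tau$.

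## 6. Conclusion

For the PIDE with strong recycle, $\gamma>1$, the least order of a linear time-invariant stabilizing controller with gain at most $M$ is comparable to $\sqrt\tau+\tau/\log M$ when $\tau$ and $M$ are large. This limit applies equally to computed and learned controllers. One slowly periodic gain removes it and also removes the need to know a long recycle delay beyond an upper bound.

The constants in our constructions are not optimized and may be large. We have not determined the least order at $\gamma=1$, or whether $n_*(\tau,\infty)/\sqrt\tau$ has a limit for $\gamma>1$. Theorem 6 does not cover delays below $\tau_1$ or delays that vary in time.

## Appendix. Calculation of the Observer Form

Following [12], set $\zeta(s,t)=x(s,t)+\int_s^1L(s,q)x(q,t)\,dq$. Differentiation along (1) and integration by parts give
$$\begin{aligned}\zeta_t+\zeta_s={}&-L(s,1)w(t)+\Big[c(s)+\int_s^1L(s,q)c(q)\,dq\Big]w(t-\tau)\\&+\int_s^1\Big[L_s+L_q+f(s,q)+\int_s^qL(s,r)f(r,q)\,dr\Big]x(q,t)\,dq .\end{aligned}\tag{29}$$
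We require that the last bracket vanish and that $L(0,q)=0$. For $\tilde L(s,u)=L(s,s+u)$, this is equivalent to
$$\tilde L(s,u)=-\int_0^s\Big[f(\sigma,\sigma+u)+\int_0^u\tilde L(\sigma,r)f(\sigma+r,\sigma+u)\,dr\Big]d\sigma.\tag{30}$$
The $j$th term of the successive approximation series is bounded by $(\max|f|)^{j+1}u^j/j!$, so (30) has a continuous solution. Its right side then shows that $L\in C^1(\mathcal T)$.

The transformation is of Volterra type and hence boundedly invertible. It preserves the value at $s=1$, and also the value at $s=0$ because $L(0,q)=0$. Equation (29) becomes (4) with
$$a(1-s)=-L(s,1),\qquad b(1-s)=c(s)+\int_s^1L(s,q)c(q)\,dq.\tag{31}$$
This proves Lemma 1.

## References

[1] J. Qi, J. Zhang, M. Krstic, Neural operators for PDE backstepping control of first-order hyperbolic PIDE with recycle and delay, *Systems & Control Letters* 185 (2024); arXiv:2307.11436.

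[2] E. W. Kamen, P. P. Khargonekar, A. Tannenbaum, Stabilization of time-delay systems using finite-dimensional compensators, *IEEE Trans. Automat. Control* 30 (1985) 75–78.

[3] K. Glover, J. Lam, J. R. Partington, Rational approximation of a class of infinite-dimensional systems II: Optimal convergence rates of $L_\infty$ approximants, *Math. Control Signals Systems* 4 (1991) 233–246.

[4] G. Gu, E. B. Lee, On stabilization independent of delay with a finite dimensional compensator, *Proc. American Control Conference* (1987) 1229–1234.

[5] Q.-G. Wang et al., Towards minimal-order stabilizers for all-pole plants, *Systems & Control Letters* 31 (1997) 49–57.

[6] C. Foias, A. Tannenbaum, G. Zames, Weighted sensitivity minimization for delay systems, *IEEE Trans. Automat. Control* 31 (1986) 763–766.

[7] R. H. Middleton, D. E. Miller, On the achievable delay margin using LTI control for unstable plants, *IEEE Trans. Automat. Control* 52 (2007) 1194–1207.

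[8] D. E. Miller, D. E. Davison, Stabilization in the presence of an uncertain arbitrarily large delay, *IEEE Trans. Automat. Control* 50 (2005) 1074–1089.

[9] R. Pates, Exploiting heterogeneity in the decentralised control of platoons, arXiv:2406.07271.

[10] A. I. Neishtadt, Persistence of stability loss for dynamical bifurcations I, *Differential Equations* 23 (1987) 1385–1391.

[11] M. Krstic, A. Smyshlyaev, Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays, *Systems & Control Letters* 57 (2008) 750–758.

[12] P. Bernard, M. Krstic, Adaptive output-feedback stabilization of non-local hyperbolic PDEs, *Automatica* 50 (2014) 2692–2699.

[13] J. Qi, S. Dubljevic, W. Kong, Output feedback compensation to state and measurement delays for a first-order hyperbolic PIDE with recycle, *Automatica* 128 (2021) 109565.

[14] L. Bhan, Y. Shi, M. Krstic, Neural operators for bypassing gain and control computations in PDE backstepping, *IEEE Trans. Automat. Control* 69 (2024).

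[15] J. Qi, J. Hu, J. Zhang, M. Krstic, Neural operator feedback for a first-order PIDE with spatially-varying state delay, arXiv:2412.08219.

[16] S. Zhong, J. Qi, Stabilization of first-order partial integro-differential equations with concurrent input and state delays, arXiv:2608.02851.

[17] S. Wang, J. Qi, M. Krstic, Delay-adaptive control of first-order hyperbolic PIDEs, arXiv:2307.04212.

[18] R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, *SIAM J. Math. Anal.* 3 (1972) 428–445.

[19] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[20] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[21] E. Grosswald, *Bessel Polynomials*, Lecture Notes in Mathematics 698, Springer, 1978.

[22] F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.
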